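# State-affine approximations of the Coulomb bristle: nearly tight bounds on the model order

Claude

*Autonomous unpublished manuscript*

**Abstract.** The *Friction with Bristle Dynamics* (FrBD) framework replaces an implicit bristle equation with differential equations that are affine in the state. This letter determines how far such an approximation can be improved. The reference is an elastic bristle with constant Coulomb friction. Its force must be reproduced, within a fixed fraction $\delta<1$ of the friction limit, along every motion of total travel at most $L$. Viscoelastic FrBD models with a symmetric friction curve are shown to fail beyond a normalized travel that depends only on $\delta$, however many branches they have. For large $L$, every state-affine model, passive or not, needs at least a constant multiple of $\ln L/\ln\ln L$ states. Conversely, a bounded and passive model with $O(\delta^{-1}\ln L\,\ln\ln L)$ states and a prescribed initial condition is constructed. For fixed $\delta$, the optimal order is therefore $(\ln L)^{1+o(1)}$.

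## I. Introduction

Many friction models used in control are linear ordinary differential equations (ODEs) once the velocity is prescribed. This is true of LuGre [4], of the Bliman–Sorine models [5], and of the FrBD formulations [1], [2]. Such *state-affine* models yield linear observer error dynamics, and extend conveniently to rolling contact [2], [3].

A known weakness is *drift*: small vibrations produce slip where the contact should stick [6]. Elastoplastic [6] and generalized Maxwell-slip models [7] address the problem by giving up the state-affine structure. In the FrBD framework, both the structure and the weakness come from solving the implicit bristle equation by a single Newton-type step, which is justified only in sliding [2, Remark II.2]. Romano, Aamo, Åslund and Frisk [1] recently extended the framework to Generalized Maxwell (GM) and Generalized Kelvin-Voigt (GKV) bristles of arbitrary order, and proved boundedness, passivity, and a tracking theorem. This raises the question of whether additional states can recover the sticking behavior without sacrificing those properties, and at what cost.

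The available approximation theory does not appear to settle the question. Bilinear systems approximate broad classes of causal operators on compact input sets [8], but that result is qualitative. Recent work on sequence models bounds the order needed to approximate linear long-memory kernels [9], and explains how errors accumulate in affine recurrences [10]. Neither treats hysteresis.

This letter answers the question, up to doubly logarithmic factors, for an elastic bristle with constant friction coefficient. With a symmetric friction curve, adding GM or GKV branches cannot extend the admissible travel beyond a fixed limit. A different, passive use of $N$ states extends it to $\exp(N^{1+o(1)})$ at fixed accuracy, and no state-affine model does better. The lower bounds also hold against an exact viscoelastic bristle if arbitrarily fast inputs are admitted. The construction concerns the elastic case only.

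Several tools are borrowed. The general lower bound combines the maximal-volume principle [11] with an averaging argument inspired by the quantum Zeno effect [12]. The construction employs an absorbing layer [13], spectral viscosity [14], and a product kernel of Ingham's type [15].

### Notation and preliminaries

Velocity inputs $v$ are piecewise continuous, and $q(t)\triangleq\int_0^t v$ is the displacement. The *travel* over a time interval is the integral of $|v|$. The set-valued sign is denoted by $\operatorname{Sgn}$, and $\operatorname{sat}_\ell$ is the projection onto $[-\ell,\ell]$. The circle $\mathbb T=\mathbb R/2\pi\mathbb Z$ is identified with $[-\pi,\pi]$. The inner product and norm of $L^2(\mathbb T)$ are $\langle\cdot,\cdot\rangle$ and $\|\cdot\|$. The letter $C$ denotes positive absolute constants, which may change between occurrences.

The following classical result defines the *stop operator*.

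**Theorem I.1 (see [16]).** *For every $v\in L^1((0,T);\mathbb R)$, there is a unique absolutely continuous $f^\star$ such that $f^\star(0)=0$ and, almost everywhere,*
$$
\dot f^\star=v-v_{\rm s},\qquad f^\star\in\operatorname{Sgn}(v_{\rm s}). \tag{1}
$$

The quantity $q-f^\star$ can increase only when $f^\star=1$. Hence, for any $\alpha\in\mathbb R$,
$$
q\le\alpha+1\ \text{on }[t_0,t_1],\quad (q-f^\star)(t_0)\le\alpha\quad\Longrightarrow\quad(q-f^\star)(t_1)\le\alpha. \tag{2}
$$
The same holds with $(q,f^\star)$ replaced by $(-q,-f^\star)$.

## II. Model derivation

Section II-A formulates the problem and states the main result. Section II-B derives the model that attains the upper bound.

### A. State-affine models

For a constant friction coefficient $\mu$ and no regularization, the implicit equation of [1] reads $f\in\mu\operatorname{Sgn}(v-\dot z)$. For an elastic bristle, $f=\bar k_0z$. Measuring forces in units of $\mu$ and lengths in units of $\mu/\bar k_0$ then gives (1).

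The FrBD$_{n+1}$ models replace the implicit equation with
$$
\dot z=v-\frac{|v|_\varepsilon}{\mu(v)}f,
$$
where $|\cdot|_\varepsilon$ is a possibly regularized absolute value, and $f$ is generated from $z$ by a GM or GKV element. They belong to the class
$$
\dot x=A(v)x+a(v),\qquad f=c(v)^{\rm T}x+c_0(v),\qquad x(0)=x_0\in\mathbb R^N, \tag{3}
$$
where $A$, $a$, $c$ and $c_0$ are arbitrary continuous functions. No stability or passivity is assumed.

A model (3) is called *$(\delta,L)$-accurate* if $|f(T)-f^\star(T)|\le\delta$ for every $T\ge0$ and every continuous input with travel at most $L$ on $[0,T]$. Since $f\equiv0$ achieves $\delta=1$, only $\delta<1$ is of interest. The least order of a $(\delta,L)$-accurate model is denoted by $N(\delta,L)$.

**Theorem II.1 (Optimal order).** *For every $\delta\in(0,1)$, there exists $L_0(\delta)$ such that, for all $L\ge L_0(\delta)$,*
$$
\frac1{21}\,\frac{\ln L}{\ln\ln L}\le N(\delta,L)\le\frac C\delta\,\ln L\,\ln\ln L. \tag{4}
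$$
*The upper bound is achieved, for a suitable $x_0$, by a model of the form*
$$
\dot x=v(b+Sx)-|v|Rx,\qquad f=b^{\rm T}x, \tag{5}
$$
*with $S$ skew-symmetric and $R$ symmetric positive definite.*

For $N=1$, (5) is the Dahl model. The new ingredient is the lossless term $vSx$, which is odd in the velocity.

### B. A transport model

Set $\eta\triangleq\delta/4$ and $\ell\triangleq1-\eta$. A deflection $z\in[-2,2]$ is encoded by the sawtooth
$$
w_z(y)\triangleq\operatorname{sat}_\ell(y)-\ell\operatorname{sgn}(y-z),\qquad y\in[-\pi,\pi].
$$
This profile vanishes for $|y|>\max\{\ell,|z|\}$, and satisfies $(\partial_z+\partial_y)w_z=\mathbf 1_{[-\ell,\ell]}$ in the sense of distributions. Whilst the bristle sticks, $\dot z=v$, so the profile obeys a linear transport equation. The model is obtained by smoothing this equation, absorbing what leaves $[-1,1]$, and retaining finitely many Fourier modes.

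Let $k=2^J$ be the smallest power of two with $k\ge4\eta^{-1}\ln L$, and let $d\triangleq16k(J+1)$. The absorbing layer is
$$
\rho(y)\triangleq\frac{k}{1+\mathrm e^{k(\cos y-\cos1)}},
$$
and the smoothing kernel $\gamma$ is given by
$$
\varphi_n(y)\triangleq\left(\frac{\sin(ny/2)}{n\sin(y/2)}\right)^2,\qquad
\beta\triangleq\prod_{j=0}^J\bigl(\varphi_{2^{j+2}}\bigr)^{4k/2^j},\qquad
\gamma\triangleq\frac{\beta}{\int_{\mathbb T}\beta}.
$$
Each $\varphi_n$ is a normalized Fejér kernel. Thus $\beta$ is an even, nonnegative trigonometric polynomial of degree at most $d$, whose Fourier coefficients are nonnegative and sum to one.

The state space $\mathcal V$ consists of the real trigonometric polynomials of degree at most $5d$, and $P$ is the orthogonal projection onto it. Define
$$
b\triangleq\frac{\gamma*\mathbf 1_{[-\ell,\ell]}}{\sqrt{2\ell}},\qquad
Su\triangleq-\partial_yu,\qquad
Ru\triangleq P(\rho u)+\Sigma u,\qquad
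\Sigma\,\mathrm e^{\mathrm ijy}\triangleq4^{|j|-5d}\mathrm e^{\mathrm ijy}. \tag{6}
$$
In an orthonormal basis, (6) defines a model (5) of order $N=10d+1$. It satisfies $\|b\|\le1$ and $|b(y)|\le1$.

The initial condition is prepared on the time interval $[-1,0]$. Starting from $x(-1)=0$, the body moves forward by $3$ and then backward by $1$, and the resulting state is $x_0$. The same motion takes the exact force from $0$ back to $0$.

## III. Limitations of state-affine models

This section proves the lower bounds, first for the models of [1] and then for the entire class (3).

Both proofs use the same test inputs. Fix $m\in\mathbb N$ and a continuous pulse $\nu\ge0$ that vanishes at its endpoints and has integral $1/m$. A word $w=w_1\cdots w_l$ in the letters $\pm1$, abbreviated $\pm$, stands for the concatenation of the pulses $w_i\nu$. Its travel is $l/m$. The final model force is denoted by $F(w)$.

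### A. Viscoelastic FrBD models

If $\mu(\cdot)$ and $|\cdot|_\varepsilon$ are even, as in the simulations of [1], the FrBD$_{n+1}$-GM and FrBD$_{n+1}$-GKV models satisfy $A(-v)=A(v)$. Theorem III.1 then applies for every $n$ and every parametrization.

**Theorem III.1 (Even state matrices).** *Let $L\ge3$ be an integer. If (3) is $(\delta,L)$-accurate and $A(-v)=A(v)$ for all $v$, then*
$$
\delta\ge1-\frac1{L-1}.
$$

*Proof.* The two pulses induce affine maps of the state with the same linear part. Consequently,
$$
F(w)=\kappa_l+\sum_{i=0}^{l-1}\alpha_iw_{l-i},
$$
where the $\alpha_i$ are constants and $\kappa_l$ depends only on $l$. Take $m$ even, and set $H_j\triangleq\sum_{jm\le i<(j+1)m}\alpha_i$.

For $2\le j\le L-1$, the words $+^m(-+)^{jm/2}$ and $-^m(-+)^{jm/2}$ produce the exact forces $1$ and $-1+1/m$. Their model forces differ by $2H_j$, so $H_j\ge1-\delta-1/(2m)$.

The two words $\pm^{(L-2)m}+^{2m}$ both produce the exact force $1$, so $\sum_{j=2}^{L-1}H_j\le\delta$. Combining these inequalities and letting $m\to\infty$ gives $(L-2)(1-\delta)\le\delta$. ∎

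In particular, the worst-case error is at least half the friction limit already for $L=3$.

### B. General models

The general obstruction is that sufficiently many small vibrations confine the model to modes on which a forward step can be undone. Arbitrarily long strokes can then be undone too, which is incompatible with slip.

**Theorem III.2 (General lower bound).** *Let $\delta\in(0,1)$. If a model (3) of order $N$ is $(\delta,L)$-accurate, then*
$$
L\le\left(\frac{10(N+1)}{1-\delta}\right)^{20(N+1)}. \tag{7}
$$

*Proof.* Set
$$
D\triangleq N+1,\qquad m\triangleq\left\lceil\frac{9D}{1-\delta}\right\rceil,\qquad G\triangleq m^2,\qquad B\triangleq(3G^3)^{3D}.
$$
Since $B\le m^{20D}$, it suffices to derive a contradiction from $L\ge B$.

After appending a constant coordinate to the state, $F(w)=\omega^{\rm T}M_{w_l}\cdots M_{w_1}\xi$ for some $\omega,\xi\in\mathbb R^D$ and $M_\pm\in\mathbb R^{D\times D}$. Let $\mathcal M_l$ be the convex hull of all products of at most $l$ factors $M_\pm$, including the identity $I$. Then $\mathcal M_l\mathcal M_{l'}\subset\mathcal M_{l+l'}$, and accuracy gives
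$$
|\omega^{\rm T}X\xi|\le2,\qquad X\in\mathcal M_{mB}. \tag{8}
$$
All the products to which (8) is applied below lie in $\mathcal M_{(3D+4)B}\subset\mathcal M_{mB}$.

*Step 1: nested vibrations.* Define
$$
X_0\triangleq I,\qquad Q_j\triangleq X_jM_-X_jM_+,\qquad X_{j+1}\triangleq\frac1{G^3}\sum_{i=1}^{G^3}Q_j^{\,i}.
$$
By induction, $X_j$ is an average over closed motions whose displacement stays in $[0,j/m]$. Moreover, $X_j\in\mathcal M_{l_j}$, where $l_0=0$ and $l_{j+1}=2G^3(l_j+1)$. Hence $l_j+1\le(3G^3)^j$. For $j<3D$, it follows that $X_{j+1}=X_jZ$ for some $Z\in\mathcal M_B$.

*Step 2: selection of a level.* For $0\le j\le3D$, let
$$
\Psi_j\triangleq\max\ G^{2r}\left|\det\bigl[\omega^{\rm T}Y_iX_jU_{i'}\xi\bigr]_{i,i'=1}^r\right|,
$$
where the maximum is over $r\ge0$, $Y_i\in\mathcal M_{2B}$ and $U_{i'}\in\mathcal M_{(3D+1-j)B}$. The empty determinant equals one, and those with $r>D$ vanish. By (8),
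$$
1\le\Psi_j\le(2DG^2)^D\le G^{3D}.
$$
Therefore $\Psi_{j+1}\ge\Psi_j/G$ for some $j<3D$. Fix this $j$, and write $X=X_j$ and $Q=Q_j$.

*Step 3: one step can be undone.* Let $r$, $Y_i$ and $U_i$ attain $\Psi_{j+1}$. Set $y_i\triangleq X_{j+1}U_i\xi$ and $H\triangleq[\omega^{\rm T}Y_iy_{i'}]$. Then
$$
|\det H|\ge G^{-2r-1}\Psi_j>0.
$$
Each $y_i=X(ZU_i)\xi$ is an admissible column vector in the definition of $\Psi_j$.

Given $U\in\mathcal M_B$, put $y\triangleq XU\xi$. Choose $\alpha\in\mathbb R^r$ so that $e\triangleq y-\sum_i\alpha_iy_i$ satisfies $\omega^{\rm T}Y_ie=0$ for all $i\le r$. Cramer's rule yields
$$
|\alpha_i|\le\frac{G^{-2r}\Psi_j}{|\det H|}\le G.
$$
For $Y\in\mathcal M_{2B}$, border $H$ with the row generated by $Y$ and the column generated by $y$. The Schur complement of $H$ in the bordered matrix is $\omega^{\rm T}Ye$, whence
$$
|\omega^{\rm T}Ye|\le\frac{G^{-2r-2}\Psi_j}{|\det H|}\le\frac1G.
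$$
Finally, $(Q-I)X_{j+1}=G^{-3}(Q^{G^3+1}-Q)$, so (8) gives $|\omega^{\rm T}Y(Q-I)y_i|\le4G^{-3}$ for $Y\in\mathcal M_B$. For such $Y$, both $Y$ and $YQ$ belong to $\mathcal M_{2B}$. Applying $\omega^{\rm T}Y(Q-I)$ to $y=e+\sum_i\alpha_iy_i$ thus provides
$$
\bigl|\omega^{\rm T}Y(XM_-XM_+X-X)U\xi\bigr|\le\frac2G+\frac{4D}{G^2}\le\frac4G,\qquad Y,U\in\mathcal M_B. \tag{9}
$$

*Step 4: a long stroke can be undone.* Let
$$
F_i\triangleq\omega^{\rm T}(XM_-)^iX(M_+X)^iM_+^m\xi,\qquad0\le i\le2m.
$$
For $i<2m$, the matrices $Y=(XM_-)^i$ and $U=(M_+X)^iM_+^m$ belong to $\mathcal M_B$, because $3m(l_j+1)\le B$. By (9), $|F_{i+1}-F_i|\le4/G$. Therefore
$$
|F_{2m}-F_0|\le8/m<1-\delta. \tag{10}
$$

Every motion averaged in $F_i$ first loads the bristle to $f^\star=1$. It then performs a closed loop that never goes below its starting point. For $i=0$, the loop has height at most $3D/m\le(1-\delta)/3$. By (2), the final exact force is at least $1-(1-\delta)/3$. For $i=2m$, the loop has height at least $2$. By (2) with reversed signs, applied from the top of the loop, the final exact force is $-1$. Accuracy then implies $F_0-F_{2m}\ge\frac53(1-\delta)$, contradicting (10). ∎

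Taking logarithms in (7) gives the lower bound in (4) for large $L$.

**Remark III.3 (Viscoelastic reference).** Theorems III.1 and III.2 remain true if the reference is the exact GM bristle started from rest,
$$
f_{\rm GM}=\bar k_0z+\sum_{i=1}^nf_i\in\operatorname{Sgn}(v-\dot z),\qquad\dot f_i=-\tau_i^{-1}f_i+\bar k_i\dot z,
$$
normalized by $\sum_{i=0}^n\bar k_i=1$. Indeed, the energy $\frac12\bar k_0z^2+\sum_if_i^2/(2\bar k_i)$ has derivative at most $|v|$, so $f_i^2\le2L$. Since $\dot f_{\rm GM}=\dot z-\sum_if_i/\tau_i$ and $\operatorname{Sgn}$ is monotone,
$$
|f_{\rm GM}(T)-f^\star(T)|\le T\sqrt{2L}\sum_i\tau_i^{-1}.
$$
Both proofs allow pulses of arbitrarily short duration, which makes this discrepancy arbitrarily small.

## IV. Model properties

The model (5) is now analyzed. Section IV-A recovers the properties established in [1], and Section IV-B proves accuracy for the parametrization (6).

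### A. Well-posedness, boundedness, and passivity

**Lemma IV.1 (Boundedness and passivity).** *Let $S$ be skew-symmetric and $R$ symmetric positive definite. For every input and initial condition, (5) has a unique global solution, and*
$$
\|x(t)\|\le\max\bigl\{\|x_0\|,\ \|b\|/\lambda_{\min}(R)\bigr\}.
$$
*For a constant normal load $p>0$, the mapping $v\mapsto pf$ is passive with storage function $\frac p2\|x\|^2$.*

*Proof.* For a given input, (5) is a linear ODE. Skew-symmetry gives
$$
\frac{\rm d}{{\rm d}t}\frac{\|x\|^2}2=fv-|v|\,x^{\rm T}Rx.
$$
The right-hand side is at most $fv$, and is nonpositive whenever $\|x\|\ge\|b\|/\lambda_{\min}(R)$. ∎

### B. Accuracy

Throughout this section, $L\ge L_0(\delta)$ is large enough for $k$ to exceed any required absolute constant. The notation $\|u\|_R^2\triangleq\langle Ru,u\rangle$ and $\vartheta\triangleq1/(4k)$ is used.

#### 1) Elementary estimates

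**Lemma IV.2 (Layer and kernel).** *The function $\rho$ increases with $|y|$, and satisfies $\rho(1)=k/2$ and $\mathrm e^{-k}\le\rho\le k$. Moreover, for $|y|\le\pi$ and $|\sigma|\le\vartheta$,*
$$
|\rho'|\le k\rho\ \text{ on }\mathbb T,\qquad\rho'\ge k\rho/3\ \text{ on }[\ell,1],\qquad(L+4)\rho(\ell)\le1/k, \tag{11}
$$
$$
|\rho(y+\mathrm i\sigma)-\rho(y)|\le\rho(y)/2, \tag{12}
$$
$$
|\beta(y+\mathrm i\sigma)|\le Ck^6\mathrm e^{-k|y|},\qquad\gamma(y)\le Ck\,\mathrm e^{-k|y|},\qquad|b(y+\mathrm i\sigma)|\le Ck^6. \tag{13}
$$

*Proof.* The first claims are immediate. Let $E\triangleq\mathrm e^{k(\cos y-\cos1)}$, so that $\rho'/\rho=k\sin y\,E/(1+E)$. On $[\ell,1]$, $E\ge1$ and $\sin y>2/3$. This gives the derivative bounds, as well as $\rho(\ell)\le k\mathrm e^{-k\eta/2}\le kL^{-2}$. Hence (11) holds for large $L$.

Next, $\varpi\triangleq k(\cos(y+\mathrm i\sigma)-\cos y)$ satisfies $|\varpi|\le0.26$, so $|\mathrm e^\varpi-1|\le1/3$. Since
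$$
\frac{\rho(y)}{\rho(y+\mathrm i\sigma)}=1+\frac E{1+E}(\mathrm e^\varpi-1),
$$
$\rho$ is holomorphic on the strip and (12) holds.

The Fejér kernels satisfy
$$
|\varphi_n(y+\mathrm i\sigma)|\le\mathrm e^{n|\sigma|}\min\{1,\ \pi^2/(ny)^2\}.
$$
If $\pi2^{-j-1}\le|y|\le\pi2^{-j}$ with $0\le j\le J$, the minimum in the $j$th factor of $\beta$ contributes at most $4^{-4k/2^j}\le\mathrm e^{-k|y|}$. If $|y|\le\pi/(2k)$, then $1\le5\mathrm e^{-k|y|}$. Thus
$$
|\beta(y+\mathrm i\sigma)|\le5\mathrm e^{d|\sigma|-k|y|},\qquad\mathrm e^{d\vartheta}=\mathrm e^{4(J+1)}\le Ck^6.
$$
Finally, $\varphi_n\ge1-n^2y^2/12$ implies $\beta\ge1-11k^2y^2$, so $\int\beta\ge1/(Ck)$. These bounds give (13). ∎

Also, $4^{-d}\le\mathrm e^{-2k}$. Therefore
$$
\langle\Sigma u,u\rangle\le\mathrm e^{-2k}\|u\|^2\le\mathrm e^{-k}\int_{\mathbb T}\rho u^2\qquad\text{if }\deg u\le4d. \tag{14}
$$

Let $\Phi(t_1,t_0)$ be the transition operator of the homogeneous equation $\dot u=(vS-|v|R)u$. It is a contraction. The *exposure* of a time interval is defined as
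$$
\mathcal E[t_0,t_1]\triangleq\min_{y\in\mathbb T}\int_{t_0}^{t_1}|v(t)|\,\rho\bigl(y+q(t)\bigr)\,{\rm d}t,
$$
that is, the least absorption experienced by a transported point. Set
$$
\Lambda\triangleq3\ln k,\qquad h\triangleq2\Lambda/k<1.
$$

#### 2) Sticking

Define $W(z)\triangleq(2\ell)^{-1/2}\gamma*w_z\in\mathcal V$. Then $\|W(z)\|\le C$ and
$$
\partial_zW=b+SW. \tag{15}
$$
By parity, $\langle b,W(0)\rangle=0$. Furthermore, $\partial_z\langle b,W(z)\rangle=(\gamma*\gamma*\mathbf 1_{[-\ell,\ell]})(z)$, which by (13) is within $C/k$ of $\mathbf 1_{[-\ell,\ell]}$ in $L^1$. Hence
$$
|\langle b,W(z)\rangle-z|\le\eta+h+C/k,\qquad|z|\le1+h. \tag{16}
$$
Lemma IV.3 shows that $W$ provides an approximate solution as long as the exposure is moderate.

**Lemma IV.3 (Sticking).** *Suppose that $[t_0,t_1]$ has travel at most $L+4$ and exposure at most $\Lambda$. Then there exists $\zeta=q+\mathrm{const}$, with $|\zeta|\le1+h$ on $[t_0,t_1]$, such that every solution of (5), (6) satisfies*
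$$
\Bigl\|x(t_1)-W(\zeta(t_1))-\Phi(t_1,t_0)\bigl[x(t_0)-W(\zeta(t_0))\bigr]\Bigr\|\le\frac{C\Lambda}{\sqrt k}. \tag{17}
$$

*Proof.* Take $\zeta=y+q$, with $y$ attaining the exposure. Since $\rho\ge k/2$ outside the arc $(-1,1)$, the travel of $\zeta$ outside that arc is at most $h$. If $\zeta$ visits the arc, a shift by a multiple of $2\pi$ gives $|\zeta|\le1+h$ throughout. Otherwise, the total travel is at most $h$, and $\zeta=q-q(t_0)$ is used instead. In both cases, $\int|v|\rho(\zeta)\,{\rm d}t\le\Lambda$.

For $|z|\le1+h$, put $\bar z\triangleq\max\{\ell,|z|\}$. By (13),
$$
|W(z)(y)|\le C\min\bigl\{1,\mathrm e^{-k(|y|-\bar z)}\bigr\}.
$$
By (11), $\rho(y)\le\rho(\bar z)\mathrm e^{k(|y|-\bar z)}$ for $|y|\ge\bar z$, and $\int_0^{\bar z}\rho\le\rho(\ell)+(3/k+h)\rho(\bar z)$. Together with (14), these estimates give
$$
\|W(z)\|_R^2\le C\bigl(\rho(\ell)+h\rho(z)\bigr).
$$

Let $e(t)$ be the vector inside the norm in (17), with $t$ in place of $t_1$. By (15),
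$$
\dot e=(vS-|v|R)e-|v|RW(\zeta),\qquad e(t_0)=0.
$$
Completing the square yields $\frac{\rm d}{{\rm d}t}\|e\|^2\le\frac12|v|\,\|W(\zeta)\|_R^2$. Therefore
$$
\|e(t_1)\|^2\le C\bigl((L+4)\rho(\ell)+h\Lambda\bigr)\le C\Lambda^2/k.\qquad∎
$$

#### 3) Forgetting

Truncation errors could in principle accumulate over the exponentially long horizon. Two estimates exclude this: a weak contraction of the whole state, and a much stronger one for the part visible in the force.

**Lemma IV.4 (State contraction).** *If $\mathcal E[t_0,t_1]\ge1$, then $\|\Phi(t_1,t_0)\|\le\mathrm e^{-1/k^2}$.*

*Proof.* Let $u=\sum_ju_j\mathrm e^{\mathrm ijy}$ be a nonzero homogeneous solution, and set
$$
r\triangleq\frac{\|u\|_R^2}{\|u\|^2},\qquad\chi\triangleq\frac{\int\mathrm e^{\mathrm iy}u^2\,{\rm d}y}{\|u\|^2}.
$$
Then $\frac{\rm d}{{\rm d}t}\ln\|u\|=-|v|r$, and
$$
\dot\chi=\mathrm iv\chi+2|v|r\chi-\frac{2|v|}{\|u\|^2}\int\mathrm e^{\mathrm iy}u\,Ru\,{\rm d}y.
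$$
Only one Fourier mode of $\mathrm e^{\mathrm iy}u$ has degree above $5d$, so
$$
\int\mathrm e^{\mathrm iy}u\,Ru=\int\mathrm e^{\mathrm iy}\rho u^2-u_{5d}\int\mathrm e^{\mathrm i(5d+1)y}\rho u+\int\mathrm e^{\mathrm iy}u\,\Sigma u.
$$
In modulus, the first term is at most $\|u\|_R^2$. The second is at most $\sqrt k\,\|u\|_R^2$, because $2\pi|u_{5d}|^2\le\langle\Sigma u,u\rangle$ and $\rho\le k$. The third is at most $2\|u\|_R^2$, because adjacent weights in $\Sigma$ differ by a factor of four. Hence
$$
|\dot\chi-\mathrm iv\chi|\le C\sqrt k\,|v|\,r. \tag{18}
$$

Suppose, for contradiction, that $\int_{t_0}^{t_1}|v|r\,{\rm d}t<k^{-2}$. Put $\zeta\triangleq\arg\chi(t_0)+q-q(t_0)$, with any argument if $\chi(t_0)=0$, and $\alpha\triangleq\max\{\cos\zeta,0\}$. Integrating (18) for $\mathrm e^{-\mathrm iq}\chi$ gives
$$
\operatorname{Re}\chi\le\alpha+Ck^{-3/2}\le\alpha+1/k.
$$
Apply Markov's inequality to $1+\cos y$ under the probability density $u^2/\|u\|^2$. It shows that the set $\{\cos y\le\alpha+2/k\}$ has probability at least $1/(3k)$. On that set,
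$$
\rho(y)\ge\frac{\mathrm e^{-2}k}{1+\mathrm e^{k(\alpha-\cos1)}}\ge\frac{\rho(\zeta)}{2\mathrm e^2}.
$$
Thus $\rho(\zeta)\le45kr$, and $\mathcal E[t_0,t_1]\le45/k<1$, a contradiction. ∎

**Lemma IV.5 (Output forgetting).** *If $\mathcal E[t_0,t_1]\ge\Lambda$, then $\|\Phi(t_1,t_0)^{\rm T}b\|\le Ck^{-3}$.*

*Proof.* The transpose is the transition operator for the input $-v(t_0+t_1-t)$, which has the same exposure. It therefore suffices to bound $\Phi(t_1,t_0)b$.

The untruncated equation $\partial_tu=-v\partial_yu-|v|\rho u$, with $u(t_0)=b$, has the solution
$$
u(t,y)=b\bigl(y-q(t)+q(t_0)\bigr)\mathrm e^{-\Gamma(t,y)},\qquad
\Gamma(t,y)\triangleq\int_{t_0}^t|v(t')|\,\rho\bigl(y-q(t)+q(t')\bigr)\,{\rm d}t'.
$$
The exposure assumption gives $\|u(t_1)\|\le\mathrm e^{-\Lambda}=k^{-3}$. By (12) and (13),
$$
|u(t,y\pm\mathrm i\vartheta)|\le Ck^6\mathrm e^{-\Gamma(t,y)/2}.
$$
Let $\Omega(t)\triangleq\int\rho\,\mathrm e^{-\Gamma}\,{\rm d}y$. Since $\frac{\rm d}{{\rm d}t}\int\mathrm e^{-\Gamma}\,{\rm d}y=-|v|\Omega$,
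$$
\int_{t_0}^{t_1}|v|\,\Omega\,{\rm d}t\le2\pi. \tag{19}
$$

Let $\Pi$ be the convolution with $\frac1{2\pi}\beta(s)\sum_{|j|\le3d}\mathrm e^{\mathrm ijs}$. Its Fourier multiplier lies in $[0,1]$, equals one for $|j|\le2d$, and vanishes for $|j|>4d$. In particular, $\Pi b=b$ and $\Pi u\in\mathcal V$.

Consider the commutator $g\triangleq\Pi(\rho u)-\rho\,\Pi u$. For fixed $(t,y)$, its value is the Fourier partial sum of order $3d$, evaluated at $s=0$, of
$$
\phi(s)\triangleq\beta(s)\bigl[\rho(y-s)-\rho(y)\bigr]u(t,y-s).
$$
Since $\phi(0)=0$, it also equals minus the sum of the Fourier coefficients with $|j|>3d$. From (11) and (12),
$$
|\rho(y-s\pm\mathrm i\vartheta)-\rho(y)|\le\tfrac52\,\mathrm e^{k|s|/2}\sqrt{\rho(y)\rho(y-s)}.
$$
The decay of $\beta$ in (13) absorbs the exponential, and the Cauchy–Schwarz inequality gives
$$
\int|\phi(s\pm\mathrm i\vartheta)|\,{\rm d}s\le Ck^{12}\sqrt{\rho(y)\Omega(t)}.
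$$
Shifting the contour bounds the $j$th coefficient by this quantity times $\mathrm e^{-|j|\vartheta}$. Since $\sum_{|j|>3d}\mathrm e^{-|j|\vartheta}\le8k\,\mathrm e^{-12(J+1)}\le8k^{-16}$,
$$
\int\frac{g^2}\rho\,{\rm d}y\le Ck^{-8}\,\Omega. \tag{20}
$$

Finally, $e(t)\triangleq\Phi(t,t_0)b-\Pi u(t)$ satisfies $e(t_0)=0$ and
$$
\dot e=(vS-|v|R)e+|v|(Pg-\Sigma\Pi u).
$$
By (14) and $u^2\le\mathrm e^{-\Gamma}$, one has $\langle\Sigma\Pi u,\Pi u\rangle\le\mathrm e^{-2k}\|u\|^2\le\mathrm e^{-k}\Omega$. Completing the squares and using (20) thus yields
$$
\frac{\rm d}{{\rm d}t}\|e\|^2\le\frac{|v|}2\left(\int\frac{g^2}\rho\,{\rm d}y+\langle\Sigma\Pi u,\Pi u\rangle\right)\le Ck^{-8}|v|\,\Omega.
$$
By (19), $\|e(t_1)\|\le Ck^{-4}$. Adding $\|\Pi u(t_1)\|\le k^{-3}$ proves the claim. ∎

#### 4) Proof of Theorem II.1

The lower bound was obtained in Section III-B. The model (6) has order $N=160k(J+1)+1$, with $k\le32\delta^{-1}\ln L$, which meets the upper bound in (4) for large $L$. Only its accuracy remains to be verified.

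Fix an input with travel at most $L$ on $[0,T]$, and prepend the preparatory motion. The total travel on $[-1,T]$ is at most $L+4$. During the initial stroke of length $3$, every transported point travels at least one unit outside the arc $(-1,1)$. Hence $\mathcal E[-1,T]\ge k/2\ge\Lambda$.

Exposure depends continuously on the endpoints. Working backward from $T$, split $[-1,T]$ into intervals of exposure exactly $\Lambda$, preceded by one of exposure at most $\Lambda$. There are finitely many, since exposure $\Lambda$ requires travel at least $\Lambda/k$.

The earliest interval starts from $x=0$, so Lemma IV.3 gives $\|x\|\le C$ at its end. On each subsequent interval, Lemmas IV.3 and IV.4 give
$$
\|x(t_1)\|\le\mathrm e^{-1/k^2}\|x(t_0)\|+C.
$$
Consequently, $\|x\|\le Ck^2$ at all the endpoints.

Let $[t_0,T]$ be the last interval, whose exposure is $\Lambda$, and take $\zeta$ from Lemma IV.3. Pairing the vector in (17) with $b$ and using Lemma IV.5 gives
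$$
\bigl|f(T)-\langle b,W(\zeta(T))\rangle\bigr|\le\frac{C\Lambda}{\sqrt k}+Ck^{-3}k^2\le\frac{C\Lambda}{\sqrt k}. \tag{21}
$$

The range of $q$ on $[t_0,T]$ has length greater than $2\ell$. Otherwise, some translate of $q$ would remain in $[-\ell,\ell]$, and (11) would give an exposure of at most $1/k$. Since $|\zeta|\le1+h$, there is therefore an instant at which $\zeta\le-1+2\eta+h$. At that instant, $\zeta-f^\star\le2\eta+h$, and by (2) this inequality persists until $T$. The symmetric argument yields
$$
|\zeta(T)-f^\star(T)|\le2\eta+h. \tag{22}
$$
Combining (16), (21) and (22),
$$
|f(T)-f^\star(T)|\le3\eta+\frac{C\ln k}{\sqrt k}\le\delta
$$
for all $L\ge L_0(\delta)$. ∎

## V. Dynamical behavior and control applications

Two consequences are recorded here, concerning drift and friction compensation.

### A. Drift under vibration

Consider the model of Theorem II.1 along a motion with travel at most $L$, during which $|f|<1-\delta$. Accuracy gives $|f^\star|<1$, so the exact bristle never slips and $f^\star=q$. Hence
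$$
|q(t)-f(t)|\le\delta
$$
throughout. The displacement thus follows the elastic law within $\delta$, regardless of the number of reversals. This also holds when the velocity is generated by a feedback loop.

### B. Feedback control of a robotic arm

The design used in [1], which originates in [17], carries over to (5). Consider the manipulator
$$
m(q)\ddot q+c(q,\dot q)\dot q+\mathrm g(q)=U-rp\,b^{\rm T}x,
$$
where $x$ obeys (5) with $v=\dot q$, and $r,p>0$. The functions $m\ge m_0>0$ and $\mathrm g$ are smooth, and $c=\frac12m'(q)\dot q$. For $q_{\rm ref}\in C^2(\mathbb R_{\ge0};\mathbb R)$ and gains $\lambda,k_1,k_2>0$, set $\tilde q\triangleq q-q_{\rm ref}$, $s\triangleq\dot{\tilde q}+\lambda\tilde q$, and
$$
\begin{aligned}
U&=-k_1s+rp\,b^{\rm T}\hat x+m(q)(\ddot q_{\rm ref}-\lambda\dot{\tilde q})+c(q,\dot q)(\dot q_{\rm ref}-\lambda\tilde q)+\mathrm g(q),\\
\dot{\hat x}&=\dot q\,(b+S\hat x)-|\dot q|R\hat x-k_2s\,b.
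\end{aligned} \tag{23}
$$

**Theorem V.1 (Tracking).** *For every initial condition, the closed loop with (23) has a global solution, and $\lim_{t\to\infty}\tilde q(t)=0$.*

*Proof.* With $\tilde x\triangleq x-\hat x$, the error dynamics reads
$$
m\dot s=-cs-k_1s-rp\,b^{\rm T}\tilde x,\qquad\dot{\tilde x}=(\dot qS-|\dot q|R)\tilde x+k_2s\,b.
$$
The function $V\triangleq\frac12ms^2+\frac{rp}{2k_2}\|\tilde x\|^2$ satisfies $\dot V\le-k_1s^2$. Thus $s$, $\tilde x$ and $\tilde q$ are bounded, and Lemma IV.1 bounds $x$, which excludes finite escape. Since $s\in L^2$ and $\dot{\tilde q}=-\lambda\tilde q+s$, the tracking error tends to zero. ∎

## VI. Conclusion

This letter quantified the cost of describing an elastic Coulomb bristle by equations that are affine in the state. At any fixed error $\delta\in(0,1)$, a travel $L$ requires $(\ln L)^{1+o(1)}$ states. The GM and GKV formulations with symmetric friction curves cannot achieve this at any order. A lossless coupling that is odd in the velocity does, whilst preserving boundedness, passivity, and observer-based tracking.

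The result is asymptotic, and the constants in the construction are too large to suggest a practical model size. A gap of order $(\ln\ln L)^2$ remains between the two bounds. The optimal dependence on $\delta$, and a matching construction for viscoelastic reference bristles, are also open.
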